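# Sharp Conditions and Rates for Adaptive Prediction under Saturated Output Observations with Unbounded Input Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies the prediction of the unsaturated output of a stochastic regression model from saturated observations, without excitation conditions. Zhang and Guo proved that the average regret vanishes if the regressors have a bounded empirical moment of order $\alpha>2$. Under weaker model assumptions, we give a recursive predictor that needs only two signal conditions: uniform square integrability in time average of the noise-free output, and subexponential growth of the regressors. The first cannot be relaxed to a bounded second moment, nor the second to exponential growth. Under an additional tail condition, which covers Gaussian noise, a second recursion yields explicit regret rates. For fixed thresholds, i.i.d. noise and polynomially bounded regressors, its rate under an $\alpha$-th moment condition is optimal up to logarithmic factors. If the noise is moreover $N(0,\sigma^2)$, the optimal regret has order $n(2\sigma^2\log n)^{1-\alpha/2}$, and we determine the exact constant.**

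## I. INTRODUCTION

A sensor with a limited range says little about an output far outside that range. Unbounded signals therefore raise two questions: when can the output still be predicted, and how accurately? We study them for the system

$$y_{k+1}=\phi_k^T\theta+e_{k+1},\qquad s_{k+1}=S_k(y_{k+1}),\qquad k\ge0,\tag{1}$$

where $\theta\in\mathbb R^m$ is unknown, $\phi_k$ is the regressor and $e_{k+1}$ is the noise. The output $y_{k+1}$ is observed through

$$S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases}\tag{2}$$

The noise-free output and the regret of a prediction $\hat y_{k+1}$ are

$$x_k=\phi_k^T\theta,\qquad R_k=(x_k-\hat y_{k+1})^2.\tag{3}$$

For martingale difference noise, $x_k$ is the best mean-square prediction of $y_{k+1}$.

For bounded regressors and a known parameter set, the theory covers logarithmic regret ([2], [3]), efficient estimation ([4]) and $\ell_1$ criteria ([5]). The closest work to ours is that of Zhang and Guo [1], who allow unbounded regressors. Given a known bounded set containing $\theta$, their Theorem 1 states that a weighted second-order recursion satisfies

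$$\sum_{k\le n}\|\phi_k\|^\alpha=O(n)\text{ for some }\alpha>2\quad\Longrightarrow\quad\sum_{k\le n}R_k=o(n)\quad\text{a.s.}\tag{4}$$

No general rate and no lower bound are given there.

Later work treats general nonlinear models. The gradient method of [6] needs a weak convexity condition, which is verified there for saturated observations when $\phi_k^T\theta$ is bounded. The recursion of [7] uses quantitative monotonicity conditions. The least-squares analysis of [8] allows unbounded regressors but, applied to (1), concerns the conditional mean of $s_{k+1}$. Online logistic regression [9] likewise measures the loss after the nonlinearity. Bounds of this kind do not by themselves control $R_k$, because the sensor response flattens at infinity.

We improve (4) in three respects.

1. Its hypothesis is replaced by uniform integrability of the scalars $x_k^2$ and subexponential growth of $\phi_k$, and no parameter set is needed (Theorem 1). At the boundary of either condition, every predictor can fail (Theorem 2).
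2. Under an additional tail condition, we prove a regret inequality for arbitrary regressors (Theorem 3). For fixed thresholds and i.i.d. noise, we give lower bounds that nearly match it (Theorem 4).
3. In the latter setting, for Gaussian and similar tails and polynomially bounded regressors, we find the optimal rate and constant under an $\alpha$-th moment condition (Theorem 5).

Section II states the assumptions, Section III the algorithms and results, and Section IV the proofs. Section V gives examples, and Section VI concludes.

## II. NOTATIONS AND ASSUMPTIONS

**Notations.** The norm is Euclidean, $I_A$ is an indicator, and $[y]_M=\max\{-M,\min\{y,M\}\}$. Given a filtration $\{\mathcal F_k\}$, let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put

$$r_k=16+k+\sum_{i=0}^k\|\phi_i\|^2,\qquad\Lambda_k=\log r_k\,\log\log r_k.\tag{5}$$

Let $G_k(x)$ and $v_k(x)$ be the mean and variance of $S_k(x+e_{k+1})$ under a regular conditional law given $\mathcal F_k$. The distance of the mean response from saturation is measured by

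$$d_k(x)=\min\{1,\ U_k-G_k(x),\ G_k(x)-L_k\},\qquad p(t)=\inf_{k\ge0,\ |x|\le t}d_k(x).$$

*Assumption 1:* The regressor $\phi_k$ and the thresholds $L_k\le l_k\le u_k\le U_k$ are known and $\mathcal F_k$-measurable, and $e_{k+1}$ is $\mathcal F_{k+1}$-measurable. We allow $L_k=l_k=-\infty$ and $u_k=U_k=\infty$. The parameter $\theta$ is any fixed vector.

*Assumption 2:* The function $G_k$ is known and continuously differentiable. Almost surely,

$$\inf_{k\ge0,\ |x|\le t}G_k'(x)>0\ \text{ for every }t,\qquad\bar v:=\sup_{k,x}v_k(x)<\infty.\tag{6}$$

*Remark 1:* These two assumptions follow from those of [1]. The slope condition is assumed there. The variance bound follows from the noise moment condition of [1] and $|S_k(x+e)-S_k(x)|\le|e|+2c$, where $c$ bounds the jumps of $S_k$. Note that (6) implies $p(t)>0$.

The next two assumptions are not made in [1] and are not used in Theorem 1.

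*Assumption 3:* For a known constant $C\ge1$, almost surely, for all $k$ and $x$,

$$v_k(x)\le Cd_k(x),\qquad d_k(x)\le C(1+|x|)G_k'(x).\tag{7}$$

Section V verifies (7) for Gaussian, logistic and Laplace noise when the jumps are bounded, and for Student noise when the thresholds are bounded.

*Assumption 4:* The thresholds are constants, $L<U$, and at least one of $L,U$ is finite. The noise is i.i.d., with $e_{k+1}$ independent of $\mathcal F_k$.

Under Assumptions 2 and 4, $p(t)=\min\{1,U-G(t),G(-t)-L\}$. This function is continuous, tends to $0$, and is strictly decreasing for large $t$.

## III. MAIN RESULTS

### A. Algorithms

Both algorithms use $O(m^2)$ operations and one evaluation of $G_k$ per step. Neither uses a projection or a bound on $\theta$.

The first includes the current regressor in the gain matrix, as in the forecaster of Vovk [10] and Azoury and Warmuth [11]; see also [12]. We drive it with a residual that is amplified by a slowly growing factor and then truncated.

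*Algorithm 1:* Let $Q_{-1}=I$, $\psi_0=0$ and $\eta_k=((k+1)/\log r_k)^{1/8}$. Set

$$\begin{aligned}
Q_k&=Q_{k-1}-\frac{Q_{k-1}\phi_k\phi_k^TQ_{k-1}}{1+\phi_k^TQ_{k-1}\phi_k},&\hat y_{k+1}&=\phi_k^TQ_k\psi_k,\\
\zeta_{k+1}&=\big[\eta_k(s_{k+1}-G_k(\hat y_{k+1}))\big]_{\eta_k^2},&\psi_{k+1}&=\psi_k+\phi_k\zeta_{k+1}.
\end{aligned}\tag{8}$$

The second maintains an ellipsoid that eventually contains $\theta$. It draws on ellipsoidal estimation [13], residual-dependent Newton updates [14], covariance resetting [15] and truncation under a variance condition [16].

*Algorithm 2:* Let $K=84mC^4$, $j_k=\lceil\log\log r_k\rceil$ and $N_k=96m+j_k$. If $k=0$ or $j_k>j_{k-1}$, first reset $\hat\theta_k=0$ and $P_k=r_kI$. Compute

$$\hat x_k=\phi_k^T\hat\theta_k,\qquad W_k=(\phi_k^TP_k\phi_k)^{1/2},\qquad\lambda_k=\frac{W_k}{1+|\hat x_k|+W_k}.\tag{9}$$

If $W_k\le1/r_k$, leave $\hat\theta_k$ and $P_k$ unchanged. Otherwise call step $k$ *active* and, with $\rho_{k+1}=s_{k+1}-G_k(\hat x_k)$, set

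$$\begin{aligned}
\xi_{k+1}&=[\lambda_k\rho_{k+1}]_{K^2},&q_{k+1}&=\min\{1,d_k(\hat x_k)+|\rho_{k+1}|\},\\
h_{k+1}&=\frac{\xi_{k+1}}{N_kK^3},&\gamma_{k+1}&=\frac{\xi_{k+1}^2+\lambda_k^2q_{k+1}}{N_kK^6},
\end{aligned}\tag{10}$$

$$\begin{aligned}
\hat\theta_{k+1}&=\hat\theta_k+h_{k+1}\frac{P_k\phi_k}{W_k},\\
P_{k+1}&=\Big(1+\frac{\gamma_{k+1}}{4m}\Big)\Big(P_k-\frac{\gamma_{k+1}}{1+\gamma_{k+1}}\frac{P_k\phi_k\phi_k^TP_k}{W_k^2}\Big).
\end{aligned}\tag{11}$$

Unless stated otherwise, its prediction is obtained by soft thresholding (cf. [17]):

$$\hat y_{k+1}=\operatorname{sgn}(\hat x_k)\max\{|\hat x_k|-W_k,0\}.\tag{12}$$

In the lower bounds, a *predictor* is any sequence of Borel functions $\hat y_{k+1}$ of $(\phi_0,\dots,\phi_k,s_1,\dots,s_k)$. It may depend on the thresholds and the noise law, and it need not be recursive.

### B. Global convergence results

We begin with the basic property of Algorithm 2. Let

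$$\mu_k=\min\{1,\ d_k(\hat x_k)+|G_k(x_k)-G_k(\hat x_k)|\}.$$

Since $G_k$ is increasing and $|d_k(x)-d_k(y)|\le|G_k(x)-G_k(y)|$,

$$\mu_k\ge d_k(y)\quad\text{for every }y\text{ between }x_k\text{ and }\hat x_k.\tag{13}$$

**Lemma 1:** Under Assumptions 1–3, Algorithm 2 satisfies, almost surely,

$$|x_k-\hat x_k|\le W_k\ \text{ for all large }k,\qquad\sum_{k=0}^n\lambda_k^2\mu_k=O(\Lambda_n).\tag{14}$$

**Theorem 1:** Let Assumptions 1–2 hold, and suppose that almost surely

$$\lim_{t\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k=0}^nx_k^2I_{\{|x_k|>t\}}=0,\qquad\log r_n=o(n).\tag{15}$$

Then Algorithm 1 satisfies $\sum_{k=0}^nR_k=o(n)$ a.s.

*Remark 2:* The hypothesis of (4) implies (15). Condition (15) also allows regressors of size $\exp(k^{0.99})$, provided $\phi_k^T\theta$ stays moderate. Section V shows that the algorithm of [1] can fail under (15).

**Theorem 2:** Let Assumption 4 hold with $N(0,1)$ noise. For every predictor, each of the following classes contains a parameter and deterministic regressors for which $\sum_{k\le n}R_k=o(n)$ fails with positive probability:

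(a) $m=1$ and $\sum_{k\le n}\phi_k^2=O(n)$;

(b) $m=2$, $\sup_k|x_k|\le4/3$ and $\log r_n=O(n)$.

Part (a) shows that no algorithm extends (4) to $\alpha=2$. Part (b) is a counterpart, for model (1), of the impossibility of scale-free regret bounds in linear regression [18].

**Theorem 3:** Under Assumptions 1–3, there is an a.s. finite random variable $\Gamma$ such that Algorithm 2 satisfies, simultaneously for all $n\ge0$ and $t\ge1$,

$$\sum_{k=0}^nR_k\le\Gamma\,\frac{t^2\Lambda_n}{p(t)}+\sum_{k=0}^nx_k^2I_{\{|x_k|>t\}}.\tag{16}$$

In particular, the regret is $O(\log r_n\log\log r_n)$ whenever $\{x_k\}$ is bounded.

Next let $\Psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\Psi(t)/t^2$ eventually nondecreasing. Consider signals with

$$\sum_{k=0}^n\Psi(|x_k|)=O(n)\quad\text{a.s.}\tag{17}$$

**Theorem 4:** Let Assumptions 1–4 hold, and let $t_n\to\infty$ be deterministic.

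(a) If $np(t_n)=O(\Psi(t_n))$ and (17) holds, Algorithm 2 satisfies
$$\sum_{k=0}^nR_k=O\big(\Lambda_nt_n^2/p(t_n)\big)\quad\text{a.s.}$$

(b) Suppose $\Psi(\beta t_n)=O(np(t_n))$ for some $\beta>1$, and let $0<\delta_n\to0$. There are deterministic scalar regressors such that, for every predictor, some $\theta\in\{1,\sqrt\beta\}$ satisfies (17) and, with probability at least $1/3$,
$$\limsup_{n\to\infty}\frac{\sum_{k\le n}R_k}{\delta_nt_n^2/p(t_n)}=\infty.$$

*Remark 3:* If $\Psi(2t)=O(\Psi(t))$, as for $\Psi(t)=t^\alpha$, the solution of $\Psi(t_n)=np(t_n)$ serves in both parts. Algorithm 2 is then optimal up to the factor $\Lambda_n$, without knowing $\Psi$.

For $\alpha>2$, let $c_\alpha$ be the unique root in $(1,\infty)$ of

$$(c-1)^2c^{\alpha-2}=4(\alpha-2)^{\alpha-2}\alpha^{-\alpha},$$

and put

$$\kappa_\alpha=(c_\alpha-1)^2,\qquad M_\alpha=\limsup_{n\to\infty}\frac1n\sum_{k=0}^n|x_k|^\alpha.$$

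Under Assumptions 2 and 4, define $\tau_k$ by $p(\tau_k)=\exp(\sqrt{\log k})/k$ for large $k$, and let $\tau_k=1$ otherwise. In place of (12), consider

$$\hat y_{k+1}=\begin{cases}\hat x_k,&|\hat x_k|\le\tau_k,\\ c_\alpha\tau_k\operatorname{sgn}(\hat x_k),&|\hat x_k|>\tau_k.\end{cases}\tag{18}$$

**Theorem 5:** Let Assumptions 1–4 hold, with $\log(1/p(t))\sim(t/\sigma_0)^\nu$ as $t\to\infty$ for some $\sigma_0,\nu>0$. Let $\alpha>2$ and $T_n=\sigma_0(\log n)^{1/\nu}$.

(a) If $M_\alpha<\infty$ and $\log r_n=O(\log n)$ a.s., Algorithm 2 with the prediction (18) satisfies

$$\limsup_{n\to\infty}\frac{\sum_{k\le n}R_k}{nT_n^{2-\alpha}}\le\kappa_\alpha M_\alpha\quad\text{a.s.}\tag{19}$$

(b) There are deterministic scalar regressors with $\frac1n\sum_{k\le n}|\phi_k|^\alpha\to1$ and the following property. For every predictor there is a $\theta\ge1$ for which the left side of (19) is at least $\kappa_\alpha M_\alpha$ with probability at least $1/3$.

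*Remark 4:* Thus no predictor satisfies (19) for all admissible signals with a smaller constant. For Gaussian noise, inserting the explicit slope into the proof of (4) in [1] would already give an upper bound of order $nT_n^{2-\alpha}$. What Theorem 5 adds is the lower bound, the exact constant and the weaker signal condition.

## IV. PROOF OF MAIN RESULTS

We use three auxiliary lemmas. The first is a weak form of a martingale estimate in [19], also quoted as Lemma 2 of [1].

**Lemma 2:** If $\{f_k\}$ is adapted and $\{w_k\}$ is a martingale difference sequence with $\sup_k\mathbb E_kw_{k+1}^2<\infty$ a.s., then
$$\sum_{k\le n}f_kw_{k+1}=O\Big(1+\Big(\sum_{k\le n}f_k^2\Big)^{3/5}\Big)\quad\text{a.s.}$$

**Lemma 3:** Let $w$ have mean $0$ and variance $v$. Let $D\ge0$, $M>0$ and $b=\min\{D,M\}$. Then
$$\mathbb E[D+w]_M\ge\frac{3b}4-\frac v{4M},\qquad\mathbb E\big([D+w]_M^2\big)\le2b^2+2v.$$

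*Proof.* For the first bound, use $[D+w]_M\ge[b+w]_M$ and the inequality $[y]_M\ge y-y^2/(4M)$. For the second, use $|[D+w]_M|\le b+|w|$. ∎

The third lemma prepares the classical two-point method for lower bounds.

**Lemma 4:** Under Assumptions 2 and 4, there is a constant $c_0\in(0,1)$ with the following property. Let $\mathcal A$ be a deterministic set of times, with levels $t_k\ge0$ satisfying $\sum_{k\in\mathcal A}p(t_k)\le c_0$. Set $\phi_k=\pm(t_k+1)$ on $\mathcal A$ and $\phi_k=0$ elsewhere. For a suitable deterministic choice of signs, there is a noise event $\Omega_0$ of probability at least $2/3$ on which all $\theta\ge1$ produce the same observations.

*Proof.* For $k\in\mathcal A$ we have $p(t_k)<1$. If $p(t_k)=U-G(t_k)$, take the plus sign. Since $S(u-1)<U$, Markov's inequality gives
$$\mathbb P(t_k+e_{k+1}\le u-1)\le\frac{p(t_k)}{U-S(u-1)}.$$
Outside this event, $s_{k+1}=U$ for every $\theta\ge1$. If instead $p(t_k)=G(-t_k)-L$, take the minus sign and argue symmetrically. For $k\notin\mathcal A$, the observation does not depend on $\theta$. A union bound gives the claim for small $c_0$. ∎

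### A. Proof of Lemma 1.

Call $E_j=\{k:j_k=j\}$ the $j$-th epoch. It is a finite, possibly empty, interval, and $\{k\in E_j\}\in\mathcal F_k$. Fix $j$ and write $N=96m+j$. At inactive steps put $\gamma_{k+1}=0$. Within one step we drop time indices, and updated quantities refer to their values before any reset.

*Step 1: a deterministic bound.* Let $A=\xi^2+\lambda^2q$. Then $A\le2K^4$, so $\gamma\le1$. At an active step, (11) gives

$$P_{k+1}^{-1}=\Big(1+\frac\gamma{4m}\Big)^{-1}\Big(P_k^{-1}+\gamma\frac{\phi\phi^T}{W^2}\Big).\tag{20}$$

Hence $\log\det P^{-1}$ increases by $\log(1+\gamma)-m\log(1+\gamma/(4m))\ge\gamma/4$.

At the start of the epoch, $\log\det P^{-1}\ge-m\mathrm e^j$. Since $W_i>1/r_i$ at active steps, (20) gives $\|P_{k+1}^{-1}\|\le1+r_k^2\sum_{i\le k}\|\phi_i\|^2\le r_k^3$. Thus $\log\det P^{-1}\le3m\mathrm e^j$ throughout the epoch, and

$$\sum_{k\in E_j}\gamma_{k+1}\le16m\mathrm e^j.\tag{21}$$

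*Step 2: the Lyapunov function.* Let $V_k=(\theta-\hat\theta_k)^TP_k^{-1}(\theta-\hat\theta_k)$. By the Cauchy–Schwarz inequality, $|x_k-\hat x_k|\le W_kV_k^{1/2}$. At an active step put $z=(x_k-\hat x_k)/W_k$. From (11) and (20),
$$\Big(1+\frac\gamma{4m}\Big)V_{k+1}=V_k-2hz+h^2+\gamma(z-h)^2\le V_k-2hz+2\gamma z^2+3h^2.$$
Also $3h^2\le3\gamma/N\le\gamma/(32m)$. With $Y=-2hz+2\gamma z^2-\gamma/(32m)$, we obtain

$$V_{k+1}-V_k\le Y+\frac\gamma{4m}\Big(\frac14-V_{k+1}\Big).\tag{22}$$

*Step 3: the mean of $q$.* Changing the signs of $z,\rho,\xi,h$ together leaves $q$ and $Y$ unchanged. So we may assume $z\ge0$ and $\rho=D+w$, where $D=|G_k(x_k)-G_k(\hat x_k)|$ and $\mathbb E_kw=0$. By (7) and (13), $\mathbb E_kw^2\le C\mu$. We claim that

$$\frac\mu{2C}\le\mathbb E_kq\le3\mu.\tag{23}$$

The upper bound is trivial if $\mu=1$. If $\mu<1$, then $d_k(x_k)<1$. Since $L_k\le s_{k+1}\le U_k$, we then have $\mathbb E_k|w|=2\mathbb E_kw^+=2\mathbb E_kw^-\le2d_k(x_k)\le2\mu$. Now use $q\le\mu+|w|$.

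For the lower bound,
$$q\ge\min\{1,(\mu+w)^+\}\ge\frac{\mu+w}C-\frac{(\mu+w)^2}{4C^2},$$
and $\mathbb E_k(\mu+w)^2\le2C\mu$. This proves (23).

*Step 4: an exponential inequality.* We show that at an active step with $V_k\le1$,

$$\mathbb E_k\exp(4NY)\le1.\tag{24}$$

Here $0\le z\le1$. Every $y$ between $x_k$ and $\hat x_k$ satisfies $|y|\le|\hat x_k|+W$ and $d_k(y)\ge d_k(\hat x_k)-D$. Integrating the second inequality of (7) over this interval gives
$$CD\ge\lambda z\,(d_k(\hat x_k)-D).$$
Hence $\lambda z\mu\le(C+2)D\le3CD$. Also $\lambda z\mu\le1$. With $b=\min\{\lambda D,K^2\}$, these two bounds yield

$$z\lambda^2\mu\le3Cb.\tag{25}$$

Lemma 3 and (23) give

$$\mathbb E_k\xi\ge\frac{3b}4-\frac{C\lambda^2\mu}{4K^2},\qquad\frac{\lambda^2\mu}{2C}\le\mathbb E_kA\le2K^2b+5C\lambda^2\mu.\tag{26}$$

By (25), $z^2\mathbb E_kA\le(2K^2+15C^2)zb\le3K^2zb$.

Next,
$$4NY=-\frac{8z\xi}{K^3}+\Big(8z^2-\frac1{8m}\Big)\frac A{K^6}.$$
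Thus $|4NY|\le8/K+16/K^2\le1$ and $K^6(4NY)^2\le128z^2A+256A/K^2$. Since $\mathrm e^y\le1+y+y^2$ for $|y|\le1$, and $K^2\ge4096m$,
$$K^6(\mathrm e^{4NY}-1)\le-8K^3z\xi+136z^2A-\frac A{16m}.$$
Taking conditional expectations,
$$K^6(\mathbb E_k\mathrm e^{4NY}-1)\le(408-6K)K^2zb+2CKz\lambda^2\mu-\frac{\mathbb E_kA}{16m}.$$
Finally, $2CKz\le(32mC)^{-1}+32mC^3K^2z^2$. So (25) and (26) give
$$2CKz\lambda^2\mu\le\frac{\mathbb E_kA}{16m}+96mC^4K^2zb.$$
As $6K\ge408+96mC^4$, (24) follows.

*Step 5: the ellipsoid contains $\theta$.* Let $j$ be so large that $\exp(\mathrm e^{j-1})\ge4\|\theta\|^2$. Then $V\le1/4$ at the start of $E_j$. Let $Y_{k+1}=Y$ at active steps $k\in E_j$ with $V_k\le1$, and $Y_{k+1}=0$ at all other steps. Put $\Sigma_n=\sum_{k<n}Y_{k+1}$. By (24), $\exp(4N\Sigma_n)$ is a supermartingale.

Suppose that $n$ is the first time in $E_j$ with $V_n>1$, and let $\Sigma_*=\min_{k\le n}\Sigma_k\le0$. Summing (22) and using (21) gives $\Sigma_*\ge-17m\mathrm e^j$. Let $i<n$ be the last time in $E_j$ before $n$ with $V_i\le1/4$. From step $i$ on, the last term of (22) is nonpositive, so
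$$\Sigma_n-\Sigma_*\ge\Sigma_n-\Sigma_i\ge V_n-V_i>3/4.$$

Define the stopping times $\sigma_\ell=\inf\{k:\Sigma_k\le-\ell/4\}$. For $\ell=\lfloor-4\Sigma_*\rfloor$ we have
$$0\le\ell\le68m\mathrm e^j,\qquad\sigma_\ell\le n,\qquad\Sigma_n-\Sigma_{\sigma_\ell}>1/2.$$
For each fixed $\ell$, the maximal inequality for nonnegative supermartingales bounds the probability of such a rise after $\sigma_\ell$ by $\mathrm e^{-2N}$. Therefore
$$\mathbb P(V_n>1\text{ for some }n\in E_j)\le(68m\mathrm e^j+1)\mathrm e^{-2j}.$$
This is summable in $j$. The Borel–Cantelli lemma proves the first part of (14).

*Step 6: summation.* Let $X_{k+1}=\lambda_k^2q_{k+1}$ at active steps and $X_{k+1}=0$ otherwise. By (10) and (21),
$$\sum_{k\le n}X_{k+1}\le16mK^6\sum_{j=1}^{j_n}(96m+j)\mathrm e^j=O(\Lambda_n).$$
Since $\mathrm e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le n}(\frac12\mathbb E_kX_{k+1}-X_{k+1})\big)$ is a nonnegative supermartingale. It is therefore a.s. bounded, and $\sum_{k\le n}\mathbb E_kX_{k+1}=O(\Lambda_n)$. By (23), the active steps contribute $O(\Lambda_n)$ to the sum in (14). The inactive steps contribute at most $\sum_kr_k^{-2}<\infty$. ∎

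### B. Proof of Theorem 1.

Let $\Delta_k=x_k-\hat y_{k+1}$, $Z_n=\sum_{k\le n}\Delta_k^2$ and $a_k=\phi_k^TQ_k\phi_k$. By (8), $Q_{k-1}-Q_k\ge Q_k\phi_k\phi_k^TQ_k$. Hence
$$\psi_{k+1}^TQ_k\psi_{k+1}\le\psi_k^TQ_{k-1}\psi_k-\hat y_{k+1}^2+2\zeta_{k+1}\hat y_{k+1}+a_k\zeta_{k+1}^2.$$
Since $Q_n^{-1}=I+\sum_{k\le n}\phi_k\phi_k^T$, we also have
$$\psi_{n+1}^TQ_n\psi_{n+1}\ge2\theta^T\psi_{n+1}-\theta^TQ_n^{-1}\theta=\sum_{k\le n}(2\zeta_{k+1}x_k-x_k^2)-\|\theta\|^2.$$
Combining these with $\hat y_{k+1}^2-x_k^2=\Delta_k^2-2x_k\Delta_k$ gives

$$Z_n\le\|\theta\|^2+\sum_{k\le n}a_k\zeta_{k+1}^2+2\sum_{k\le n}(x_k-\zeta_{k+1})\Delta_k.\tag{27}$$

We first bound the quadratic term. Because $a_k=1-\det Q_k/\det Q_{k-1}\le\log(\det Q_{k-1}/\det Q_k)$, the sums $H_k=\sum_{i\le k}a_i$ satisfy $H_k\le m\log r_k$. As $\zeta_{k+1}^2\le\eta_k^4$,

$$\sum_{k\le n}a_k\zeta_{k+1}^2\le\sqrt{m(n+1)}\sum_{k\le n,\ a_k>0}\frac{a_k}{\sqrt{H_k}}\le2m\sqrt{(n+1)\log r_n}=o(n).\tag{28}$$

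Let $\bar\zeta_k=\mathbb E_k\zeta_{k+1}$. Apply Lemma 2 with $f_k=\eta_k^2\Delta_k$ and $w_{k+1}=(\zeta_{k+1}-\bar\zeta_k)/\eta_k^2$. Since $|w_{k+1}|\le2$ and $\eta_k^4\le\sqrt{k+1}$,

$$\sum_{k\le n}(\zeta_{k+1}-\bar\zeta_k)\Delta_k=O(1+n^{3/10}Z_n^{3/5})=o(n+Z_n).\tag{29}$$

It remains to bound $J_k=2(x_k-\bar\zeta_k)\Delta_k$ when $\Delta_k\ne0$. Let $D_k=|G_k(x_k)-G_k(\hat y_{k+1})|$. Lemma 3 gives
$$\operatorname{sgn}(\Delta_k)\bar\zeta_k\ge\tfrac34\min\{\eta_kD_k,\eta_k^2\}-\tfrac14\bar v.$$
Fix a sample path, $t\ge\bar v$ and $\varepsilon\in(0,1)$. There are three cases.

- If $|x_k|\le t$ and $|\Delta_k|\ge\varepsilon$, then (6) bounds $D_k$ away from zero uniformly in $k$. By (15), $\eta_k\to\infty$. Hence $J_k\le0$ for all large such $k$.
- If $|x_k|\le t$ and $|\Delta_k|<\varepsilon$, then $J_k\le4t\varepsilon$.
- If $|x_k|>t$, then $J_k\le4|x_k||\Delta_k|\le\frac12\Delta_k^2+8x_k^2$.

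Substituting these bounds, (28) and (29) into (27) yields
$$\limsup_{n\to\infty}\frac{Z_n}n\le8t\varepsilon+16\limsup_{n\to\infty}\frac1n\sum_{k\le n}x_k^2I_{\{|x_k|>t\}}.$$
Let $\varepsilon\to0$ and then $t\to\infty$. ∎

### C. Proof of Theorem 2.

Write $R_k(\theta)$ for the regret under the parameter $\theta$.

(a) Apply Lemma 4 with $\mathcal A=\{n_i\}$ and levels $\sqrt{n_i}$, where $n_{i+1}\ge2n_i$ and $\sum_ip(\sqrt{n_i})\le c_0$. Then $\sum_{k\le n}\phi_k^2=O(n)$. On $\Omega_0$ the predictions under $\theta=1$ and $\theta=2$ coincide, so $R_{n_i}(1)+R_{n_i}(2)\ge n_i/2$ for every $i$. Hence one of these two parameters gives failure with probability at least $1/3$.

(b) Let $\omega_0,\omega_1,\dots$ be independent fair bits, independent of the noise. Set
$$\theta=\Big(1,\ \sum_{i\ge0}\omega_i4^{-i}\Big)^T,\qquad\phi_k=4^k\Big(-\sum_{i<k}\omega_i4^{-i},\ 1\Big)^T.$$
Then $x_k=\sum_{i\ge k}\omega_i4^{k-i}\in[0,4/3]$ and $\log r_n=O(n)$.

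Fix all bits except $\omega_k$. Flipping $\omega_k$ leaves $\phi_0,\dots,\phi_k$ unchanged and moves $x_k$ by $1$. It moves the mean of $(y_1,\dots,y_k)$ by at most $15^{-1/2}$ in norm. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. No prediction is at distance less than $1/2$ from both values of $x_k$. Averaging over the bits therefore gives $\mathbb P(R_k\ge1/4)\ge1/4$.

Suppose the regret were $o(n)$ a.s. for every bit sequence. Fubini's theorem and bounded convergence would give $\frac1n\sum_{k\le n}\mathbb P(R_k\ge1/4)\to0$, a contradiction. ∎

### D. Proof of Theorem 3.

The prediction (12) is the point of $[\hat x_k-W_k,\hat x_k+W_k]$ nearest to zero. By Lemma 1, this interval contains $x_k$ for all large $k$. For such $k$,
$$|x_k-\hat y_{k+1}|\le\min\{|x_k|,2W_k\}\le\frac{4(1+|x_k|)W_k}{1+|x_k|+2W_k}\le4(1+|x_k|)\lambda_k.$$
If $|x_k|>t$, use $R_k\le x_k^2$. If $|x_k|\le t$, then (13) gives $R_k\le64t^2\lambda_k^2\mu_k/p(t)$. Now sum and apply (14). Since $t^2\Lambda_n/p(t)\ge1$, the finitely many initial terms can be absorbed into $\Gamma$. ∎

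### E. Proof of Theorem 4.

(a) Take $t=t_n$ in (16). For large $n$, the last sum there is at most
$$\frac{t_n^2}{\Psi(t_n)}\sum_{k\le n}\Psi(|x_k|)=O\big(t_n^2/p(t_n)\big).$$

(b) The hypothesis implies $1/p(t_n)=o(n)$. We can therefore choose $n_i$, $i\ge1$, such that
$$n_{i+1}\ge2n_i,\qquad\delta_{n_i}\le4^{-i},\qquad t_{n_i}+1\le\sqrt\beta\,t_{n_i},$$
and such that $\ell_i=\lfloor2^{-i}c_0/p(t_{n_i})\rfloor$ lies in $[1,n_i/2]$. Apply Lemma 4 to the disjoint blocks $(n_i-\ell_i,n_i]$, with level $t_{n_i}$ throughout block $i$.

For both parameters, block $i$ contributes at most $\ell_i\Psi(\beta t_{n_i})=O(n_i)$ to the sum in (17). It begins after time $n_i/2$, so (17) holds.

On $\Omega_0$,
$$\sum_{k\le n_i}\big(R_k(1)+R_k(\sqrt\beta)\big)\ge\tfrac12(\sqrt\beta-1)^2\ell_it_{n_i}^2.$$
After division by $\delta_{n_i}t_{n_i}^2/p(t_{n_i})$, the right side is at least a positive constant times $2^i$. Thus $\Omega_0$ is covered by the two events in question, and one of them has probability at least $1/3$. ∎

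### F. Proof of Theorem 5.

Let $g(y)=(y-c_\alpha)^2y^{-\alpha}$ and $\theta_\alpha=\alpha c_\alpha/(\alpha-2)$. The function $g$ decreases on $(0,c_\alpha]$, and its maximum on $[c_\alpha,\infty)$ is attained at $\theta_\alpha$. By the definition of $c_\alpha$,

$$g(1)=g(\theta_\alpha)=\kappa_\alpha.\tag{30}$$

(a) The sequence $\tau_k$ is eventually increasing, and $\tau_k\sim T_k$. Discard finitely many $k$, so that $\tau_k\ge1$ is increasing and $|x_k-\hat x_k|\le W_k$. Call a quantity *negligible* if it is $o(n/\log^an)$ for every $a>0$.

Let $B_n$ be the set of $k\le n$ for which the segment from $x_k$ to $\hat x_k$ meets $[-\tau_k,\tau_k]$. By (13) and (14),
$$\sum_{k\in B_n}\lambda_k^2=O\big(\Lambda_n/p(\tau_n)\big)=O\big(n\Lambda_n\mathrm e^{-\sqrt{\log n}}\big),$$
which is negligible. Fix $\varepsilon\in(0,1/4)$. If $\lambda_k\le\varepsilon$, then (9) gives $W_k\le2\lambda_k(1+|\hat x_k|)$. Divide the indices into three classes.

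*Class 1: $k\in B_n$ and $\lambda_k>\varepsilon$.* Their number $n'$ is negligible, and $R_k\le2x_k^2+2c_\alpha^2\tau_n^2$. By Hölder's inequality, their total regret is $O(n^{2/\alpha}(n')^{1-2/\alpha}+n'\tau_n^2)$, which is negligible.

*Class 2: $k\in B_n$, $\lambda_k\le\varepsilon$ and $|\hat x_k|\le\tau_k$.* Here $R_k\le W_k^2\le16\tau_n^2\lambda_k^2$. The total is again negligible.

*Class 3: all other $k$.* Here $|\hat x_k|>\tau_k$, the numbers $x_k$ and $\hat x_k$ have the same sign, and $|x_k|\ge(1-4\varepsilon)\tau_k$. For $k\notin B_n$ this is immediate. For $k\in B_n$ it follows from $W_k\le4\varepsilon|\hat x_k|$. By (18) and (30),
$$R_k=g(|x_k|/\tau_k)\,|x_k|^\alpha\tau_k^{2-\alpha}\le g(1-4\varepsilon)\,|x_k|^\alpha\tau_k^{2-\alpha}.$$
The indices $k\le n^{1-\varepsilon}$ contribute $O(n^{1-\varepsilon})$. For the others, $\tau_k\ge(1+o(1))(1-\varepsilon)^{1/\nu}T_n$.

The left side of (19) is thus at most $g(1-4\varepsilon)(1-\varepsilon)^{(2-\alpha)/\nu}M_\alpha$. Let $\varepsilon\to0$.

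(b) For $k\ge k_0$, define $t_k$ by $p(t_k)=1/(k\log^2k)$. Take $k_0$ so large that $t_k\ge1$ and $\sum_{k\ge k_0}p(t_k)\le c_0$. Then $t_k$ is increasing and $t_k\sim T_k$.

Construct the regressors of Lemma 4 recursively, placing $k\ge k_0$ in $\mathcal A$ exactly when $\sum_{i<k}|\phi_i|^\alpha<k$. Each selected term is at least $2$. Hence, for all large $n$,
$$n\le\sum_{k\le n}|\phi_k|^\alpha\le n+(t_n+1)^\alpha.$$
It follows that $M_\alpha=\theta^\alpha$ and $\sum_{k\le n}\phi_k^2\ge n(t_n+1)^{2-\alpha}$ for large $n$.

Since $1<c_\alpha<\theta_\alpha$, there is a weight $\pi\in(0,1)$ for which
$$y\mapsto\pi(1-y)^2+(1-\pi)\theta_\alpha^{-\alpha}(\theta_\alpha-y)^2$$
is minimized at $y=c_\alpha$. By (30), the minimum is $\kappa_\alpha$. Take $y=\hat y_{k+1}/\phi_k$ for $k\in\mathcal A$. On $\Omega_0$ this gives
$$\pi\sum_{k\le n}R_k(1)+(1-\pi)\theta_\alpha^{-\alpha}\sum_{k\le n}R_k(\theta_\alpha)\ge\kappa_\alpha\sum_{k\le n}\phi_k^2\ge(\kappa_\alpha+o(1))\,nT_n^{2-\alpha}.$$
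At each point of $\Omega_0$, the asserted inequality therefore holds for $\theta=1$ or for $\theta=\theta_\alpha$. One of these two events has probability at least $1/3$. ∎

## V. EXAMPLES

We first verify Assumption 3 for common noise laws.

**Proposition 1:** Let $e_{k+1}$ be independent of $\mathcal F_k$, with a fixed distribution function $F$ and a positive continuous density $f$. Put $H(y)=F(y)/f(y)$ for $y\le0$ and $H(y)=(1-F(y))/f(y)$ for $y>0$. Then (7) holds in either of the following cases:

(i) $H(y)=O(1+|y|)$, and $|L_k|,|U_k|\le B$ for a constant $B$;

(ii) $H$ is bounded, and $l_k-L_k$ and $U_k-u_k$ are at most a constant $c$ at finite thresholds.

*Proof.* Drop the index $k$. The measure $dS$ is Lebesgue measure on $[l,u]$ plus the jumps at $l$ and $u$. We have

$$U-G(x)=\int F(y-x)\,dS(y),\qquad G'(x)=\int f(y-x)\,dS(y),\tag{31}$$

and $G(x)-L$ is given by the first formula with $1-F$ in place of $F$.

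(i) There is a constant $c_1$ with $F(y)\le c_1(1+|y|)f(y)$ for $y\le B$. Thus $U-G(x)\le c_1(1+B+|x|)G'(x)$ for $x\ge0$. The case $x\le0$ is symmetric. The variance condition follows from $v\le(U-G)(G-L)$.

(ii) Choose $c_1$ with $F\le c_1f$ on $(-\infty,1]$ and $1-F\le c_1f$ on $[-1,\infty)$. By (31), $d(x)\le c_1G'(x)$ if $x\ge u-1$ or $x\le l+1$. Otherwise $G'(x)\ge F(1)-F(-1)$. This proves the second inequality of (7).

The noise has exponentially decaying tails, so $v\le C_1:=\mathbb E(|e_1|+2c)^2<\infty$. Suppose $u$ is finite. For $x\ge u-1$, the bound $\int_{-\infty}^yF\le c_1F(y)$, valid for $y\le1$, gives
$$v(x)\le\mathbb E(U-S(x+e_1))^2\le2\iint_{y'\le y}F(y'-x)\,dS(y')\,dS(y)\le2(c_1+2c)(U-G(x)).$$
For $x<u-1$ we have $U-G(x)\ge F(0)\min\{1,U-L\}$, while $v(x)\le\min\{C_1,(U-L)^2\}$. So in all cases $v$ is at most a constant times $U-G$. The bound in terms of $G-L$ is symmetric. ∎

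In Examples 1–3, Assumption 4 holds and the regressors grow at most polynomially.

*Example 1:* Let the noise be $N(0,\sigma^2)$. By (31), $\log(1/p(t))\sim t^2/(2\sigma^2)$. The optimal regret bound of Theorem 5 is
$$(\kappa_\alpha M_\alpha+o(1))\,n\,(2\sigma^2\log n)^{1-\alpha/2}.$$
For $\alpha=4$, one finds $c_4=(1+\sqrt2)/2$ and $\kappa_4=(3-2\sqrt2)/4$.

*Example 2:* With the same noise, take $\Psi(t)=\exp(t^2/(2\varsigma^2))$. Under (17), Theorem 4(a) bounds the regret by $n^{\varsigma^2/(\varsigma^2+\sigma^2)+o(1)}$. Theorem 4(b), with $\beta\downarrow1$, shows that this exponent is optimal.

*Example 3:* Let the thresholds be finite and the noise be Student with $\nu$ degrees of freedom. Then $p(t)$ has order $t^{-\nu}$. For $\Psi(t)=t^\alpha$, take $t_n=n^{1/(\nu+\alpha)}$. Under (17), the regret is $O(n^{(\nu+2)/(\nu+\alpha)}\log n\log\log n)$, and the exponent is optimal.

*Example 4:* Take Gaussian noise, fixed finite thresholds, $m=1$, $\theta=0$ and $\phi_k=k+k_0$. Run the algorithm of [1] with parameter set $[-1,1]$ and initial estimate $1$. For large $k_0$, its $k$-th step has length at most $P_0(U-L)\phi_kG'(\phi_k)$, and these lengths sum to less than $1/2$. Its regret therefore grows like $n^3$, although (15) holds.

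## VI. CONCLUSIONS

The average regret under saturated observations can be driven to zero whenever the noise-free output is uniformly square integrable in time average and the regressors grow subexponentially. Under the additional tail condition (7) we obtained explicit rates. For fixed thresholds and i.i.d. noise we gave nearly matching lower bounds and, for Gaussian-type tails and polynomially bounded regressors, the exact constant.

The results are asymptotic, and the constants in Algorithm 2 are conservative. They concern prediction only: we make no claim about the consistency of its parameter estimates. We leave open whether Theorem 3 has an analogue without (7), and whether the factor $\Lambda_n$ in Theorem 4 can be removed.
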